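# Minimax rates for imputing a missing block in a sparse Gaussian graphical model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression imputation replaces a missing block of predictors by its conditional mean, computed from an estimated sparse precision matrix. We ask how accurately this conditional mean can be learned. Consider $p$ Gaussian predictors in a fixed number of modalities. The precision matrix has eigenvalues bounded away from zero and infinity, and at most $k\le p^{\nu}$ nonzero entries per column, where $\nu<1/2$. Every two modalities are observed together for at least $N$ subjects, where $k^3\log p\lesssim N\le e^p$, and the total sample size is of order $N$. Suppose that $b$ predictors are to be imputed and that a fixed fraction of the predictors remains observed. For an $s$-sparse linear combination of the missing predictors, we prove that the minimax squared error is of order

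$$\frac kN\Big\{\log p+k\log\Big(1+\frac{\sqrt{\min(b,sk^3)\log p}}{k}\Big)\Big\}.$$

Thus, imputing one predictor costs $k\log p/N$ when it is missing alone, and $(k\log p+k^2\log k)/N$ when it belongs to a large missing block. A polynomial-time algorithm attains the rate without complete cases and without knowing $k$. When the requirement $N\gtrsim k^3\log p$ is dropped, we determine the rate up to a factor $\log p$.

**KEYWORDS**

block-wise missingness, conditional mean, linear functional, minimax rate, precision matrix

## 1 | INTRODUCTION

In studies that combine imaging, fluid and proteomic measurements, a subject who skips one examination loses an entire modality. A common remedy is to fill the gap with its mean given the available modalities. For Gaussian predictors with precision matrix $\Theta$, missing set $m$ and observed set $o$, this mean is $-\Theta_{mm}^{-1}\Theta_{mo}x_o$. Städler and Bühlmann (2012) combined the formula with a sparse estimate of $\Theta$. He et al. (2023) did so for multiblock missing data that may contain no complete case, and then fitted a generalized linear model (GLM) to the imputed design.

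Existing guarantees for the imputed values pass through an error bound for $\Theta$. Suppose that the columns of $\Theta$ are $k$-sparse and its spectrum is bounded. Theorem 1 of He et al. (2023) then yields a squared imputation error of order $k^6\log p/N$, where $N$ is the smallest pairwise sample size. The optimal spectral-norm rates for complete data yield $k^2\log p/N$ (Cai et al., 2016; Ren et al., 2015; Yuan, 2010). Frobenius bounds for the relevant columns (cf. Yuan & Zhang, 2014) yield $bk\log p/N$ for a block of size $b$. The best guarantee that we know of is therefore $k\min(k,b)\log p/N$. Other work on block-missing data assumes sparsity of the regression on the observed block itself (Song et al., 2024), or derives minimax rates for the coefficients of a linear model (Risebrow & Berrett, 2026).

These results leave a basic question unanswered. A predictor that is missing alone can be imputed by one sparse regression, at the rate $k\log p/N$. *What is the best possible accuracy for the same predictor when a whole block is missing with it?*

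This study answers the question for Gaussian predictors with a sparse, well-conditioned precision matrix, and it makes three contributions. First, we obtain the minimax rate, including logarithms, as a function of the degree, the block size and the sparsity of the quantity to be imputed. The upper bound requires $N\gtrsim k^3\log p$, and the lower bound matches it when the total sample size is not too large relative to $N$. The extra cost of a block is present even if the training data are complete. Second, we construct an optimal algorithm and show that plugging in the nodewise Lasso can lose a power of $k$. Third, we give a bound that needs no lower limit on $N$. It shows that a moderate block can be imputed consistently at sample sizes where $\Theta$ has no consistent estimator in the spectral norm.

The closest technical precedents concern linear functionals of a sparse normal mean. Collier et al. (2017, 2018) found the minimax and adaptive rates for a sum, Xie and Huang (2025) allowed general loadings, and Collier and Dalalyan (2019) studied vector-valued sums under column sparsity. We borrow thresholding of the summands and loading-dependent thresholds from this literature. Here, however, the loadings depend on an unknown inverse matrix, the noise is dependent, and $p$ functionals share a sparsity budget.

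Section 2 formulates the problem and describes the algorithm. Section 3 states the upper and lower bounds, and Section 4 compares them with plug-in imputation. Section 5 concludes. The proofs are in the Appendix.

## 2 | MOTIVATION AND METHODOLOGY

Throughout, $L=\log p$. For a matrix $A$, we write $A_j$ for its $j$th column, $\|A\|_2$ for its spectral norm and $\|A\|_{\max}$ for its largest absolute entry. The vector $e_j$ is the $j$th coordinate vector, and $\mathbf 1_S$ is the indicator of a set $S$. Vectors indexed by a subset of the predictors are padded with zeros when necessary.

### 2.1 | Background and problem setup

Let $x_1,\dots,x_n$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$, and let $\Theta=\Sigma^{-1}$. The predictors are partitioned into $K\ge2$ modalities. The subjects fall into nonrandom groups according to the set of modalities observed. This covers data missing completely at random, by conditioning on the patterns.

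Let $N$ be the minimum, over all pairs of modalities, of the number of subjects for whom both are observed. This is the quantity $N_{\min}$ of He et al. (2023). The available-case covariance matrix $\tilde\Sigma$ has as its $(j,j')$ entry the average of $x_{lj}x_{lj'}$ over the subjects $l$ with both predictors observed.

Fix a set $m$ of $b$ predictors, with complement $o$. For $1\le s\le b$, let $\mathcal B(s)$ consist of the vectors $\beta$ supported on $m$ with at most $s$ nonzero entries and $\|\beta\|_2\le1$. For a given $\beta$ and a new subject $x$, the ideal imputation of $\beta^\top x_m$ is

$$E(\beta^\top x_m\mid x_o)=\gamma^\top x_o,\qquad \gamma=-\Theta_{om}\Theta_{mm}^{-1}\beta. \tag{1}$$

The choice $\beta=e_j$ corresponds to a single predictor. A general $\beta$ represents the missing part of the linear predictor in a GLM. The loss of an estimate $\hat\gamma$ is its mean squared imputation error on the new subject,

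$$\mathcal L(\hat\gamma)=(\hat\gamma-\gamma)^\top\Sigma_{oo}(\hat\gamma-\gamma).$$

### 2.2 | From a single missing predictor to a missing block

When $b=1$, the vector $\gamma$ is $k$-sparse. For a block, $\Theta_{mm}^{-1}\beta$ may spread over many missing predictors even if $\beta=e_j$. An observed predictor may be joined to these by nearly $k$ edges, each too weak to detect, whose effects add up in (1). An estimator that thresholds edges separately discards their sum.

We therefore estimate products $\Theta w$ directly. The inverse in (1) is then handled through the series $\Theta_{mm}^{-1}=M^{-1}\sum_{\ell\ge0}(I-\Theta_{mm}/M)^\ell$, where the eigenvalues of $\Theta$ lie in $[1/M,M]$. Its terms have growing supports but geometrically decreasing norms, as in Demko et al. (1984).

### 2.3 | Estimate of $\Theta w$

Divide the subjects into folds $0,1,\dots,T$. From each group, fold $\ell\ge1$ receives a fraction $1/(4\ell^2)$ and fold 0 receives a fraction $1/4$, rounded down. There are at most $2^K$ groups. Hence every pair of modalities is observed in fold $\ell$ at least

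$$N_\ell=N/(2^{K+3}\ell^2)$$

times, provided that $N_\ell\ge1$; we put $N_0=N_1$. Let $\tilde\Sigma^{(\ell)}$ be the available-case matrix of fold $\ell$.

The initial estimate combines the linear program of Cai et al. (2011) with a symmetrization in the manner of Yuan (2010). With $\lambda_0=C_1\sqrt{L/N}$, let

$$\begin{aligned}\tilde\Theta_j&\in\arg\min\{\|v\|_1:\ \|\tilde\Sigma^{(0)}v-e_j\|_\infty\le\lambda_0\},\\ \hat\Theta&\in\arg\min\{\max_j\|V_j-\tilde\Theta_j\|_1:\ V=V^\top,\ \|\tilde\Sigma^{(0)}V-I\|_{\max}\le\lambda_0\}.\end{aligned}\tag{2}$$

Following Janková and van de Geer (2015), we remove its leading bias by forming

$$Y^{(\ell)}=2\hat\Theta-\hat\Theta\tilde\Sigma^{(\ell)}\hat\Theta. \tag{3}$$

Column $i$ of (3) is a noisy version of $\Theta_i$ at noise level $\sigma_\ell=C_2/\sqrt{N_\ell}$.

Let $w$ be a unit vector, and let $\eta(y;\lambda)=\operatorname{sgn}(y)(|y|-\lambda)_+$. For $h$ in the grid $\mathcal H=\{2^{-j}\sqrt L:0\le j\le\lceil\log_2p\rceil\}$, define

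$$\lambda_j(h)=4\sqrt{\log(\sqrt L/h)}+\frac{L|w_j|}{h},\qquad F_h(y)=\sum_jw_j\,\eta\{y_j;\lambda_j(h)\}.$$

Put $I_h=[F_h(y)-\kappa h,\ F_h(y)+\kappa h]$. Take the smallest $h\in\mathcal H$ for which $\bigcap_{h'\ge h}I_{h'}$ is nonempty, and let $\Phi_w(y)$ be the point of this intersection nearest to zero. This is the rule of intersecting confidence intervals (Goldenshluger & Nemirovski, 1997; Lepskii, 1991). We estimate $(\Theta w)_i$ by $\sigma_\ell\Phi_w(Y_i^{(\ell)}/\sigma_\ell)$.

### 2.4 | Regression imputation by iteration

**Algorithm 1.** Imputation of $\beta^\top x_m$

**Input:** the block-missing sample, $m$, $\beta$ and $M$.

1. Set $T=\lceil M^2\log(N/L)\rceil$, form the folds and compute $\hat\Theta$ from (2).
2. Set $r_1=\beta$. For $\ell=1,\dots,T$, carry out steps 3 and 4.
3. With $w=r_\ell/\|r_\ell\|_2$, compute the vector $z_\ell$ with entries $\|r_\ell\|_2\,\sigma_\ell\Phi_w(Y_i^{(\ell)}/\sigma_\ell)$. If $r_\ell=0$, set $z_\ell=0$.
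4. Set $r_{\ell+1}=r_\ell-M^{-1}(z_\ell)_m$.

**Output:** $\hat\gamma=-M^{-1}\sum_{\ell\le T}(z_\ell)_o$.

Here $\kappa$ is a sufficiently large absolute constant, and $C_1,C_2$ are sufficiently large constants depending only on $K$ and $M$. If a program is infeasible, the output is zero. The algorithm runs in polynomial time and does not use $k$.

## 3 | THEORETICAL RESULTS

Fix $K$, $M\ge2$ and $\nu\in(0,1/2)$. The positive constants $c,C,C_0,p_0$ depend only on these quantities, and $c,C$ may change between occurrences.

**Condition 1.** (Sparse and well-conditioned precision matrix) The matrix $\Theta$ belongs to the class $\mathcal G(k,M)$ of symmetric matrices with eigenvalues in $[1/M,M]$ and at most $k$ nonzero entries per column, where $3\le k\le p^\nu$.

Condition 1 involves no irrepresentable condition, no minimum edge strength and no bound on the matrix $\ell_1$ norm.

**Condition 2.** (Dimensions) It holds that $p\ge p_0$, $|o|\ge p/K$ and $1\le N\le e^p$.

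The restriction $N\le e^p$ is needed only for a union bound over the iterations.

**Condition 3.** (Sample size) It holds that $N\ge C_0k^3\log p$.

Under a bounded spectrum, Condition 4 of He et al. (2023) requires $k^6\log p/N\to0$, which implies Condition 3. Those authors do not, however, restrict their theory to Gaussian predictors.

The rates are expressed through

$$\tau(q)=L+k\log\Big(1+\frac{\sqrt{qL}}{k}\Big),\qquad q_*=\min(b,sk^3).$$

**Theorem 1.** *(Upper bound) Under Conditions 1–3, for every $\beta\in\mathcal B(s)$, the output of Algorithm 1 satisfies*

$$\mathcal L(\hat\gamma)\le C\,\frac{k\,\tau(q_*)}{N}$$

*with probability at least $1-Cp^{-7}$.*

By a union bound, Theorem 1 with $s=1$ holds simultaneously for all $b$ missing predictors, with probability at least $1-Cp^{-6}$.

**Theorem 2.** *(Upper bound for small samples) Under Conditions 1 and 2, there is a polynomial-time estimator, which uses $k$, such that for every $\beta\in\mathcal B(b)$,*

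$$\mathcal L(\hat\gamma)\le C\min\Big\{1,\ \frac{k\min(k,\sqrt b)\log p}{N}\Big\}$$

*with probability at least $1-Cp^{-7}$.*

**Theorem 3.** *(Lower bound) Assume Conditions 1 and 2. Let $m'\subset o$ contain at least $p/K$ predictors. Let $n_1$ be the number of subjects for whom some predictor in $m$ and some predictor in $m'$ are both observed. There exists $\beta\in\mathcal B(s)$ such that*

$$\inf_{\hat\gamma}\ \sup_{\Theta\in\mathcal G(k,M)}P\Big[\mathcal L(\hat\gamma)\ge c\min\Big\{1,\ \frac{k\tau(q_*)}{n_1},\ \sqrt{\frac{k\tau(q_*)}{n}}\Big\}\Big]\ge\frac12 .$$

Taking $m'=o$ gives the lower bound $c\min\{1,k\tau(q_*)/n\}$, which holds even for $n$ complete observations. It also holds if GLM responses with known parameters are observed, because their law given $x$ does not involve $\Theta$.

Define the minimax rate $\mathcal R$ as the infimum of the numbers $r$ such that, for each $\beta\in\mathcal B(s)$, some estimator satisfies $P\{\mathcal L(\hat\gamma)>r\}\le1/4$ throughout $\mathcal G(k,M)$. Theorems 1 and 3 give the following result.

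**Corollary 1.** *(Minimax rate) Under Conditions 1–3, $\mathcal R\asymp k\tau(q_*)/N$ in each of the following cases.*

*(a) $n=O(N)$.*

*(b) The set $m$ is a modality, exactly $N$ subjects have it observed together with a certain other modality of at least $p/K$ predictors, and $n\le N^2/\{k\tau(q_*)\}$.*

Case (b) shows that the smallest overlap determines the rate even when there are many more subjects outside that overlap. Table 1 lists the regimes. Its last row follows from the third, since $k\log L\le C(L+k\log k)$.

**TABLE 1** The minimax rate in Corollary 1.

| Range | Order of $N\mathcal R$ |
|---|---|
| $q_*\le\log p$ | $k\log p$ |
| $\log p\le q_*\le k^2/\log p$ | $k\sqrt{q_*\log p}$ |
| $q_*\ge k^2/\log p$ | $k\log p+k^2\log(e\,q_*\log p/k^2)$ |
| In particular, $b\ge sk^3$ | $k\log p+k^2\log(sk)$ |

A block of up to $\log p$ predictors is thus no harder to impute than a single predictor. Beyond that size, the cost first grows like $\sqrt b$, then logarithmically, and finally stops growing.

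Since $\tau(q_*)\ge c\min(k,\sqrt b)$, Theorems 2 and 3 agree within a factor $C\log p$ whenever $n=O(N)$, without Condition 3.

In a GLM, $\beta$ is unknown. The map $\beta\mapsto\gamma$ is $M^2$-Lipschitz. Hence Algorithm 1 can be run with an independent estimate $\hat\beta\in\mathcal B(s)$, at an additional loss of at most $C\|\hat\beta-\beta\|_2^2$.

## 4 | COMPARISON WITH PLUG-IN IMPUTATION

He et al. (2023) estimate the neighborhood of predictor $j$ by minimizing

$$\tfrac12\theta^\top S_{-j,-j}\theta-S_{-j,j}^\top\theta+\lambda\|\theta\|_1, \tag{4}$$

where $S$ is a positive semidefinite estimate of $\Sigma$. It is either a projection of $\tilde\Sigma$ or the Gram matrix of a synthetic sample. The resulting precision matrix is symmetrized and substituted into (1).

**Proposition 1.** *(Loss of the nodewise Lasso) Assume Conditions 1 and 2, and let $0<\lambda\le1/k$. There exist $\Theta\in\mathcal G(k,M)$ and $\beta\in\mathcal B(s)$ such that, on the event $\|S-\Sigma\|_{\max}\le\lambda/4$, plug-in imputation based on (4) has loss at least $c\,k\min(k,s)\lambda^2$.*

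The event in Proposition 1 is the usual requirement that the penalty dominate the noise. Take $\lambda\asymp\sqrt{L/N}$, large enough for this event to hold, and take $b=s=k\ge L$. Under Condition 3, the plug-in loss is at least of order $k^2L/N$, while Algorithm 1 attains $k^{3/2}L^{1/2}/N$. The gain is a factor $\sqrt{kL}$.

Imputation can also be possible when estimation of $\Theta$ is not. An estimator of $\Theta$ that is uniformly consistent in the spectral norm would give consistent imputation of every block. Theorem 3 with $b=s=\lfloor p/2\rfloor$ shows that this requires $n\gg k^2\log p$. By Theorem 2, $N\gg k\sqrt b\log p$ suffices for a block of size $b\le k^2$.

## 5 | CONCLUSION

For Gaussian predictors with a sparse, well-conditioned precision matrix, the accuracy of regression imputation depends on the size of the missing block in an explicit way. Weak edges between the block and the observed predictors accumulate in the conditional mean. Estimating their sums directly recovers as much of their effect as the data permit.

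Several questions remain. The exact logarithmic factor is not determined for $N\ll k^3\log p$. The bounds need not match when $n$ exceeds $N^2/\{k\tau(q_*)\}$, where the separate modalities may carry additional information about their connections. We have not tracked the dependence on $K$ and $M$, and we have not examined numerical performance.

## APPENDIX: PROOFS

Write $\Delta=\hat\Theta-\Theta$. Let $\|v\|_{(D)}$ be the Euclidean norm of the $D$ largest entries of $v$ in absolute value. Under Condition 1, $\mathcal L(\hat\gamma)$ and $\|\hat\gamma-\gamma\|_2^2$ agree within a factor $M$.

### A.1 | Concentration and the initial estimate

**Lemma 1.** *Let $\tilde\Sigma$ come from a fold in which each pair of modalities is observed at least $N'\ge CL$ times.*

*(a) For fixed unit vectors $u,v$ and $1\le y\le N'$, we have $P\{|u^\top(\tilde\Sigma-\Sigma)v|>C\sqrt{y/N'}\}\le e^{-y}$.*

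*(b) Let $D$ be an integer with $DL\le cN'$. With probability at least $1-p^{-10}$, every $e$ with $\|e\|_1\le2\sqrt D\|e\|_2$ satisfies $\|e\|_2\le6M\|\tilde\Sigma e\|_{(D)}$.*

*(c) For a fixed unit vector $v$, we can write $(\tilde\Sigma-\Sigma)v=\mu+g$, where $\mu$ is measurable with respect to a $\sigma$-field $\mathcal F$ and $g$ is centered Gaussian given $\mathcal F$. With probability at least $1-p^{-10}$, $\|\mu\|_2\le C\sqrt{L/N'}$ and $\|\operatorname{Cov}(g\mid\mathcal F)\|_2\le C/N'$.*

*Proof.* (a) The bilinear form is a sum, over $K^2$ pairs of modalities, of centered averages of products of Gaussian variables with variance at most $M$. Apply Bernstein's inequality to each average.

(b) Apply (a) with $y=10L+2D\log(9p)$ to $1/4$-nets of the unit spheres on all supports of size $D$. With the stated probability, $|u^\top(\tilde\Sigma-\Sigma)v|\le1/(18M)$ for all $D$-sparse unit vectors $u,v$. As in Candès and Tao (2007), cut $e$ into pieces $e^{(l)}$ of $D$ entries, in decreasing order of magnitude. Then $\sum_l\|e^{(l)}\|_2\le\|e\|_2+\|e\|_1/\sqrt D\le3\|e\|_2$. Therefore

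$$\frac{\|e\|_2^2}{2M}\le e^\top\tilde\Sigma e\le3\|e\|_2\|\tilde\Sigma e\|_{(D)} .$$

(c) For a modality $B$, let $\xi_{lB}=x_{l,B}^\top v_B$. There is a standard Gaussian vector $\zeta_l$ of dimension at most $K$, linear in $x_l$, such that $\xi_{lB}=c_B^\top\zeta_l$ for all $B$. Write $x_l=H\zeta_l+x_l^\perp$, with $x_l^\perp$ independent of $\zeta_l$. Then $\|c_B\|_2^2$, $\|H\|_2^2$ and $\|\operatorname{Cov}(x_l^\perp)\|_2$ are at most $M$. Also $H_{A\cdot}c_B=\Sigma_{AB}v_B$, where $H_{A\cdot}$ consists of the rows in modality $A$.

Let $G_{AB}$ be the average of $\zeta_l\zeta_l^\top$ over the $n_{AB}$ subjects with $A$ and $B$ observed. The block $A$ of $(\tilde\Sigma-\Sigma)v$ equals

$$\sum_BH_{A\cdot}(G_{AB}-I)c_B+\sum_B\frac1{n_{AB}}\sum_l\xi_{lB}\,x^\perp_{l,A},$$

where $l$ runs over those subjects. These two terms define $\mu$ and $g$, and $\mathcal F$ is generated by the $\zeta_l$. By Bernstein's inequality, $\max_{A,B}\|G_{AB}-I\|_2\le C\sqrt{L/N'}\le1$ with the stated probability. This bounds $\mu$. On the same event, each of the $K^2$ Gaussian terms of $g$ has conditional covariance of norm at most $2M^2/N'$. ∎

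We use (b) together with an elementary fact. If $u$ is $D$-sparse and $\|\hat u\|_1\le\|u\|_1$, then $e=\hat u-u$ satisfies $\|e\|_1\le2\sqrt D\|e\|_2$.

**Lemma 2.** *If $kL\le cN$, then with probability at least $1-2p^{-8}$,*

$$\max_j\|\Delta_j\|_2\le C\sqrt{kL/N},\qquad\|\Delta\|_2\le Ck\sqrt{L/N}.$$

*Proof.* By Lemma 1(a) and a union bound, $\|\tilde\Sigma^{(0)}\Theta-I\|_{\max}\le\lambda_0$. Thus $\Theta$ is feasible in both programs of (2). Lemma 1(b) with $D=k$ gives $\|\tilde\Theta_j-\Theta_j\|_2\le12M\sqrt k\lambda_0$, and hence $\|\tilde\Theta_j-\Theta_j\|_1\le24Mk\lambda_0$.

Optimality in the second program gives $\|\Delta_j\|_1\le48Mk\lambda_0$. Since $\Delta$ is symmetric, this also bounds $\|\Delta\|_2$.

Finally, $\|\tilde\Sigma^{(0)}\Delta_j\|_{(k)}\le2\sqrt k\lambda_0$. Either Lemma 1(b) applies to $\Delta_j$, or $\|\Delta_j\|_2<\|\Delta_j\|_1/(2\sqrt k)$. In both cases $\|\Delta_j\|_2\le24M\sqrt k\lambda_0$. ∎

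### A.2 | One linear functional

**Lemma 3.** *Let $w$ be a unit vector with support $Q$, where $|Q|\le q\le p$. Let $y=\theta+\mu+g$, where $\theta$ is $k$-sparse, $\mu$ is fixed with $\|\mu\|_2\le\sqrt L$, and $g$ is centered Gaussian with $\|\operatorname{Cov}(g)\|_2\le1$. With probability at least $1-p^{-9}$,*

$$|\Phi_w(y)-w^\top\theta|^2\le16\kappa^2\tau(q)\,\omega,\qquad\text{where}\quad\omega=\sum_{j\in Q:\,\theta_j\ne0}\Big(w_j^2+\frac1q\Big).$$

*In particular, $\Phi_w(y)=0$ on this event if $\theta$ vanishes on $Q$.*

*Proof.* Constants in this proof are absolute. Write $\tau=\tau(q)$, and write $\|\cdot\|_{L^r}$ for the $r$th moment norm.

*Step 1: noise.* Fix $h\in\mathcal H$ and abbreviate $\lambda_j=\lambda_j(h)$. Define

$$G(z)=\min\Big[1,\ \Big\{\sum_{j\in Q}\frac{4w_j^2}{\lambda_j^2}\,\eta(z_j;\lambda_j/2)^2\Big\}^{1/2}\Big].$$

The local Lipschitz constant of $F_h$ at $z$ is at most $(\sum_{j:|z_j|\ge\lambda_j}w_j^2)^{1/2}\le G(z)$. Because $\lambda_j\ge L|w_j|/h$, the function $G$ is $(2h/L)$-Lipschitz.

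We claim that $EG(g)\le h/\sqrt L$. This is immediate for $h=\sqrt L$. For the other grid points, $\lambda_j^2\ge16\log(\sqrt L/h)>4$. The Gaussian bound $E\eta(g_j;\lambda_j/2)^2\le e^{-\lambda_j^2/8}\le h^2/L$ then proves the claim.

We use the following inequality of Pisier (1986). For a Lipschitz function $f$, a standard Gaussian vector $Z$ and $r\ge2$,

$$\|f(Z)-Ef(Z)\|_{L^r}\le C\sqrt r\,\big\|\,\|\nabla f(Z)\|_2\big\|_{L^r}.$$

Take $r=10L$ and write $g=\Gamma Z$ with $\|\Gamma\|_2\le1$. Applied to $G$, the inequality gives $\|G(g)\|_{L^r}\le Ch/\sqrt L$. The function $F_h$ is odd, so $EF_h(g)=0$, and a second application gives $\|F_h(g)\|_{L^r}\le Ch$. Moreover,

$$|F_h(g+\mu)-F_h(g)|\le\sqrt L\sup_{0\le t\le1}G(g+t\mu)\le\sqrt L\,G(g)+2h .$$

Thus $\|F_h(g+\mu)\|_{L^r}\le Ch$. By Markov's inequality and a union bound, with probability at least $1-p^{-9}$,

$$|F_h(g+\mu)|\le\kappa_0h\quad\text{for all }h\in\mathcal H, \tag{A1}$$

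where $\kappa_0$ is absolute. Take $\kappa\ge\kappa_0+10$.

*Step 2: bias.* Let $S=\{j\in Q:\theta_j\ne0\}$ and $a=|S|$. If $a=0$, then (A1) puts zero in every $I_h$, so $\Phi_w(y)=0$. Suppose that $a\ge1$. Since $|\eta(z;\lambda)-z|\le\lambda$,

$$|F_h(y)-w^\top\theta-F_h(g+\mu)|\le8\|w_S\|_1\sqrt{\log(\sqrt L/h)}+\frac{2L\|w_S\|_2^2}{h}. \tag{A2}$$

We show that (A2) is at most $10h$ for all grid points $h\ge h_*=\min(\sqrt L,\sqrt{\tau\omega})$. For $h=\sqrt L$, it is at most $2h$. Otherwise $h^2\ge\tau\omega$, and the second term is at most $2h$ because $L\le\tau$.

For the first term, put $v=\sqrt{qL}/k$. Then $\tau\ge k\log(1+v)\ge kv/(1+v)$, so that $qL/(\tau k)\le v(1+v)$. The function $a\mapsto a\log(1+X/a)$ is increasing for $X>0$. Consequently,

$$a\log\Big(1+\frac{qL}{\tau a}\Big)\le k\log(1+v+v^2)\le2\tau .$$

Using $\|w_S\|_1^2\le a\omega$ and $\omega\ge a/q$, we obtain

$$\|w_S\|_1^2\log(\sqrt L/h)\le\frac{a\omega}2\log\Big(1+\frac{qL}{\tau a}\Big)\le\tau\omega\le h^2 .$$

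*Step 3: selection.* On (A1), $w^\top\theta\in I_h$ for all grid points $h\ge h_*$. Since $\sqrt{L/p}\le h_*\le\sqrt L$, the smallest such point $h^\circ$ is at most $2h_*$. The selected value of $h$ is at most $h^\circ$. Hence both $\Phi_w(y)$ and $w^\top\theta$ lie in $I_{h^\circ}$, whose length is at most $4\kappa\sqrt{\tau\omega}$. ∎

### A.3 | Proof of Theorem 1

Put $\varrho=1-1/(2M^2)$.

**Lemma 4.** *Let $r_\ell$ and $\hat\gamma$ be formed as in Algorithm 1 from arbitrary vectors $z_\ell$. If $\|z_\ell-\Theta r_\ell\|_2\le\varepsilon_\ell\|r_\ell\|_2$ with $\varepsilon_\ell\le1/(2M)$ for all $\ell\le T$, then*

$$\|\hat\gamma-\gamma\|_2\le C\Big(\varrho^T+\sum_{\ell\le T}\varepsilon_\ell\varrho^{\ell-1}\Big).$$

*Proof.* Since $\|I-\Theta_{mm}/M\|_2\le1-M^{-2}$, we have $\|r_\ell\|_2\le\varrho^{\ell-1}$. Let $u=M^{-1}\sum_{\ell\le T}r_\ell$ and $e=M^{-1}\sum_{\ell\le T}(z_\ell-\Theta r_\ell)$. Summing the updates gives $r_{T+1}=\beta-\Theta_{mm}u-e_m$, while $\hat\gamma=-\Theta_{om}u-e_o$. Eliminating $u$ yields

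$$\hat\gamma-\gamma=\Theta_{om}\Theta_{mm}^{-1}(r_{T+1}+e_m)-e_o .$$

The claim follows because $\|\Theta_{om}\Theta_{mm}^{-1}\|_2\le M^2$. ∎

Work on the event of Lemma 2. For large $C_0$, Condition 3 ensures that $N_\ell\ge CL$ for all $\ell\le T$. It also gives $\|\hat\Theta\|_2\le C$ and

$$\|\Delta\Sigma\Delta_i\|_2\le Ck^{3/2}L/N\le C\sqrt{L/N}.$$

Fix $\ell$ and condition on the earlier folds, so that $\hat\Theta$ and $r_\ell$ are fixed. Expanding (3) gives

$$Y_i^{(\ell)}-\Theta_i=-\Delta\Sigma\Delta_i-\hat\Theta(\tilde\Sigma^{(\ell)}-\Sigma)\hat\Theta_i .$$

Apply Lemma 1(c) in the direction $\hat\Theta_i$. For large $C_2$, outside an event of probability $p^{-10}$, the vector $Y_i^{(\ell)}/\sigma_\ell$ conditionally satisfies the assumptions of Lemma 3 with $\theta=\Theta_i/\sigma_\ell$.

Suppose that $r_\ell$ has at most $q_\ell=\min(b,sk^{\ell-1})$ nonzero entries, as is true for $\ell=1$. Let $\omega_i$ be the quantity in Lemma 3 for column $i$, with $q=q_\ell$. Each row of $\Theta$ is $k$-sparse, so

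$$\sum_i\omega_i\le k\sum_{j\in Q}(w_j^2+1/q_\ell)\le2k .$$

A union bound over $i$ shows that, with probability at least $1-2p^{-8}$,

$$\|z_\ell-\Theta r_\ell\|_2\le\varepsilon_\ell\|r_\ell\|_2,\qquad\varepsilon_\ell^2=C\ell^2k\tau(q_\ell)/N .$$

On the same event, $z_\ell$ is supported on the set of $i$ with $\Theta_{ij}\ne0$ for some $j\in Q$. This set contains $Q$ and has at most $k|Q|$ elements. Hence $r_{\ell+1}$ has at most $q_{\ell+1}$ nonzero entries, and the induction continues. As $T\le Cp$, all steps succeed with probability at least $1-Cp^{-7}$.

We have $\tau(q_\ell)\le2kL$ and $k^2\le(N/L)^{2/3}$. Therefore $\varepsilon_\ell^2\le C\log^2(N/L)\,(L/N)^{1/3}\le1/(4M^2)$ for large $C_0$.

Next, $\tau(q_\ell)\le\ell\,\tau(q_*)$. This is clear if $q_\ell\le q_*$. Otherwise $q_*=sk^3$, and it follows from $1+\sqrt{sk^{\ell-3}L}\le(1+\sqrt{skL})^\ell$.

Since $\varrho^T\le\sqrt{L/N}$ and $\sum_\ell\ell^{3/2}\varrho^{\ell-1}\le C$, Lemma 4 completes the proof. ∎

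### A.4 | Proof of Theorem 2

Let $\psi=k\min(k,\sqrt b)L/N$. If $\psi$ exceeds a small constant, take $\hat\gamma=0$, whose loss is bounded.

Otherwise Lemma 2 applies. Run the iteration with $T=\lceil M^2\log(1/\psi)\rceil\le Cp$, so that $\varrho^T\le\sqrt\psi$. By Lemma 4, it suffices to estimate $\Theta w$ from fold $\ell$ with error $C\ell\sqrt\psi$, for any fixed unit vector $w$ supported on $m$, and with failure probability at most $Cp^{-8}$. Indeed, $CT\sqrt\psi\le1/(2M)$ for small $\psi$.

If $b\ge k^2$, use $\hat\Theta w$ and apply Lemma 2.

Suppose that $b<k^2$. Obtain $\bar\Theta_j$ by keeping the $k$ largest entries of $\hat\Theta_j$ in absolute value. Each column of $E=\Theta-\bar\Theta$ is $2k$-sparse and has norm at most $2\|\Delta_j\|_2$. Call a row heavy if it has more than $\sqrt b$ nonzero entries in the columns $m$. There are at most $D=\lceil2k\sqrt b\rceil$ heavy rows.

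Write $Ew=u+f$, where $u$ is the part on the heavy rows. The Cauchy–Schwarz inequality on the other rows gives

$$\|f\|_2^2\le\sqrt b\sum_{j\in m}w_j^2\|E_j\|_2^2\le C\psi .$$

Moreover,

$$\tilde\Sigma^{(\ell)}(\bar\Theta w+u)-w=(\tilde\Sigma^{(\ell)}-\Sigma)(\Theta w-f)-\Sigma f .$$

The vector $\Theta w-f$ is bounded and is fixed given the earlier folds. By Lemma 1(a), the right side has $\|\cdot\|_{(D)}$ norm at most $C_3\sqrt{DL/N_\ell}$, with probability at least $1-p^{-9}$, for a constant $C_3$. Define the convex program

$$\hat u\in\arg\min\big\{\|v\|_1:\ \|\tilde\Sigma^{(\ell)}(\bar\Theta w+v)-w\|_{(D)}\le C_3\sqrt{DL/N_\ell}\big\}.$$

The $D$-sparse vector $u$ is feasible. Since $DL/N_\ell\le CT^2\psi$ is small, Lemma 1(b) gives $\|\hat u-u\|_2\le C\ell\sqrt\psi$. Thus $\bar\Theta w+\hat u$ has the required accuracy. ∎

### A.5 | Proof of Theorem 3

We place a prior on sparse graphs and reveal all but one of the affected rows. Conditioning on the other rows is a device of Cai and Zhou (2012). We then show that the location of the last row cannot be found.

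Put $d=k-2\ge k/3$ and $\delta=(1-2\nu)/4$. Inequalities between vectors or matrices below are entrywise.

*Step 1: the prior.* Inside $m$, place a forest with $q$ leaves, of one of two kinds:

- a single vertex, regarded as both root and leaf, with $s'=d'=q=1$;
- $s'\le s$ complete $d'$-ary trees of height three, where $d'\le d$ and $q=s'd'^3\le b/4$.

Give each tree edge the weight $1/(8\sqrt{d'})$. Let $\beta$ equal $1/\sqrt{s'}$ on the roots and zero elsewhere.

Choose an integer $1\le a\le\min(d,\lceil q/2\rceil)$ and a number $t>0$ such that

$$\epsilon:=dat^2\le1/16 .$$

Put $J=\lceil qd/(2a)\rceil$. The choices in Step 4 will ensure that $J\le2p^{1-2\delta}$.

A configuration is a sequence $(i_1,S_1),\dots,(i_J,S_J)$. Here the $i_l$ are distinct elements of $m'$, called active, and the $S_l$ are sets of $a$ leaves. No leaf may belong to more than $d$ of these sets. Join $i_l$ to each leaf in $S_l$ by an edge of weight $t$. Let $W$ be the weighted adjacency matrix, and put $\Theta=I-W$.

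After at most $J-1$ pairs have been chosen, fewer than $q/2$ leaves have been used $d$ times. The set $\mathcal A$ of available leaves thus satisfies $|\mathcal A|>q/2$ and $|\mathcal A|\ge a$. In particular, configurations exist, and we take the uniform prior on them.

Each column of $\Theta$ is $k$-sparse. Define a positive vector $\phi$ equal to $d'^{\,j/2}$ at height $j$ above the leaves, to $2at$ at active vertices, and to 1 elsewhere. We have $W\phi\le\phi/2$. Indeed, $(W\phi)/\phi$ is at most $1/4$ at an internal tree vertex, at most $1/8+2\epsilon$ at a leaf, and equal to $1/2$ at an active vertex.

Since $W$ is symmetric and nonnegative, $\|W\|_2\le1/2$, so $\Theta\in\mathcal G(k,M)$. With $U=\Theta_{mm}^{-1}$, which does not depend on the configuration, the geometric series gives

$$\Sigma\ge0,\quad\Sigma\phi\le2\phi,\qquad U\ge0,\quad U\phi_m\le2\phi_m . \tag{A3}$$

The same statements hold with only $J-1$ pairs.

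By symmetry, $U\beta$ is constant on the leaves. Keeping only the direct path from the root shows that this constant is at least $8^{-3}/\sqrt q$. Hence $\gamma=W_{om}U\beta$ equals a constant $\gamma_0$ on the active set and vanishes elsewhere, and

$$J\gamma_0^2\ge\frac{qd}{2a}\cdot\frac{8^{-6}a^2t^2}{q}=c\,\epsilon . \tag{A4}$$

*Step 2: a second moment bound.* Condition on the first $J-1$ pairs. Mark with a star the model that contains only these pairs. The last pair $(i,S)$ is uniform, with $i$ among the unused vertices of $m'$ and $S$ independently among the $a$-subsets of $\mathcal A$. Let $P_i$ be the law of the data given $i$, averaged over $S$, and set $\chi_i=E_*(dP_i/dP_*)^2$.

Revealing more coordinates can only increase $\chi_i$. We reveal all of $x$ for the $n_1$ subjects in the theorem. We reveal all coordinates except the $i$th for the subjects who lack all of $m'$. The remaining subjects lack all of $m$, and for them we reveal $x_o$.

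For centered Gaussian densities $f_0,f_1,f_2$ with precision matrices $\Omega_0,\Omega_1,\Omega_2$, if $\Omega_1+\Omega_2-\Omega_0$ is positive definite, then

$$\int\frac{f_1f_2}{f_0}=\Big\{\frac{\det\Omega_1\det\Omega_2}{\det\Omega_0\det(\Omega_1+\Omega_2-\Omega_0)}\Big\}^{1/2}. \tag{A5}$$

Let $S,S'$ be independent copies, and put $g=t\mathbf 1_S$ and $g'=t\mathbf 1_{S'}$. Define $\alpha=g^\top\Sigma_*g$, $\alpha'=g'^\top\Sigma_*g'$ and $\xi=g^\top\Sigma_*g'$. By (A3), each lies in $[0,2at^2]\subset[0,2\epsilon]$.

Vertex $i$ is isolated in the starred model. We evaluate (A5) by Schur complements for the three kinds of subject. In each case, the determinants of $\Omega_1$ and $\Omega_2$ relative to $\det\Omega_0$ are $1-\alpha$ and $1-\alpha'$. The third relative determinant, computed below, is at least $1/2$, and the same Schur complements show positive definiteness.

(i) With all coordinates revealed, the third relative determinant is $1-\alpha-\alpha'-2\xi$. Thus (A5) is at most $\exp(\alpha\alpha'+2\xi)$.

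(ii) With coordinate $i$ removed, the precision matrix changes by $-gg^\top$. The third relative determinant is $(1-\alpha)(1-\alpha')-\xi^2$. Thus (A5) is at most $\exp(\xi^2)\le\exp(2\epsilon\xi)$.

(iii) The precision matrix of $x_o$ is $I-W_{om}UW_{mo}$. Adding $(i,S)$ changes only row and column $i$. The diagonal entry becomes $1-g^\top Ug$, and the other entries become $-W_{*,om}Ug$. Put

$$V=UW_{*,mo}\Sigma_{*,oo}W_{*,om}U\ge0,$$

so that $\Sigma_{*,mm}=U+V$. The third relative determinant is $1-\alpha-\alpha'-2g^\top Vg'$, where $0\le g^\top Vg'\le\xi$. Thus (A5) is at most $\exp(\alpha\alpha'+2g^\top Vg')$.

Apply the five factors of $V$ to $\phi_m$, from right to left. By (A3) and the degree bound at the leaves, the results are successively bounded by $2\phi_m$, $\phi_o$, $2\phi_o$, $4\epsilon\phi_m$ and $8\epsilon\phi_m$. Hence $V$, restricted to the leaves, has row sums at most $8\epsilon$.

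Now define $\lambda=(n_1+5n\epsilon)t^2$, and let $H$ be the restriction of $t^2\{(n_1+n\epsilon)\Sigma_{*,mm}+nV\}$ to the leaves. This matrix is symmetric and nonnegative, with row sums at most $2\lambda$. Also $n\alpha\alpha'\le4n\epsilon t^2\le\lambda$, because $a\le d$. Multiplying over the subjects yields

$$\chi_i\le e^{\lambda}\,E_{S,S'}\exp(2\,\mathbf 1_S^\top H\mathbf 1_{S'}).$$

Given $S'$, the vector $f=H\mathbf 1_{S'}$ has entries in $[0,2\lambda]$ whose sum is at most $2\lambda a$. So the expectation over $S$ is at most $e^{4\lambda a}$.

For a second bound, recall that the expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Together with convexity of the exponential, this bounds the expectation over $S$ by

$$\Big(\frac1{|\mathcal A|}\sum_{j\in\mathcal A}e^{2f_j}\Big)^a\le\Big\{1+\frac{2a}q(e^{4\lambda}-1)\Big\}^a .$$

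We conclude that

$$\log\chi_i\le\lambda+\min\Big\{4\lambda a,\ \frac{2a^2}{q}(e^{4\lambda}-1)\Big\}. \tag{A6}$$

*Step 3: from the second moment to the loss.* Suppose that (A6) is at most $\delta L$. Let $I$ be the active set, and let $\hat I$ index the $J$ largest values of $|\hat\gamma_i|$ in $m'$. For large $p$, there are $p'\ge p/(2K)$ candidates for $i_J$. Conditionally on the first $J-1$ pairs, the Cauchy–Schwarz inequality gives

$$P(i_J\in\hat I)=\frac1{p'}\sum_iE_*\Big[\frac{dP_i}{dP_*}\mathbf 1\{i\in\hat I\}\Big]\le\Big(\frac{p^\delta J}{p'}\Big)^{1/2}\le(4Kp^{-\delta})^{1/2}\le\frac14 .$$

The pairs are exchangeable, so $E|I\cap\hat I|\le J/4$. With probability at least $1/2$, therefore, $|I\setminus\hat I|\ge J/2$.

Match each $i\in I\setminus\hat I$ with a distinct $i'\in\hat I\setminus I$. Since $|\hat\gamma_{i'}|\ge|\hat\gamma_i|$, we have $(\hat\gamma_i-\gamma_0)^2+\hat\gamma_{i'}^2\ge\gamma_0^2/2$. By (A4), $\mathcal L(\hat\gamma)\ge c\epsilon$ with probability at least $1/2$ under the prior. The same then holds under some configuration.

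*Step 4: choice of parameters.* Suppose that (A6) is at most $\delta L$ whenever $\lambda\le\bar\lambda$. Choose $t$ so that

$$\epsilon=\min\Big\{\frac1{16},\ \frac{da\bar\lambda}{2n_1},\ \sqrt{\frac{da\bar\lambda}{10n}}\Big\}.$$

Then $\lambda=(n_1+5n\epsilon)\epsilon/(da)\le\bar\lambda$. It remains to arrange that $da\bar\lambda\ge ck\tau(q_*)$ and $J\le2p^{1-2\delta}$. We use the better of two choices.

The first is the single vertex, with $a=1$ and $\bar\lambda=\delta L/5$. It has $J\le\sqrt p$ and $da\bar\lambda\ge ckL$. This suffices if $q_*\le864L$, because $\tau(q_*)\le L+\sqrt{q_*L}$.

For the second choice, assume that $q_*>864L$, and put $\bar q=\min(b/4,\,sd^3,\,p^{1-2\delta})$. If $\bar q\ge d^3$, take $d'=d$ and $s'=\lfloor\bar q/d^3\rfloor$. Otherwise take $s'=1$ and $d'=\lfloor\bar q^{1/3}\rfloor$. Then $\bar q/8\le q\le\bar q$, and for large $p$,

$$q\ge\min(q_*/216,\ p^{1-2\delta}/8)\ge4L . \tag{A7}$$

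Set

$$a=\min(d,\lfloor\sqrt{qL}\rfloor),\qquad X=qL/a^2\ge1,\qquad\bar\lambda=\frac\delta{16}\log(1+X).$$

By (A7), $a\le q/2$. Also $J\le1+\max(q,d\sqrt q)\le2p^{1-2\delta}$. We have $\bar\lambda\le\delta L/8$, and Bernoulli's inequality gives $e^{4\bar\lambda}-1\le\delta X/4$. Thus (A6) is at most $\delta L$.

Next,

$$a\log(1+X)\ge c\,k\log(1+\sqrt{qL}/k).$$

If $a=d$, this follows from $X\ge\sqrt X\ge\sqrt{qL}/k$. Otherwise $a\ge\sqrt{qL}/2$, and it follows from $\log(1+v)\le v$.

Finally, $\log(1+\sqrt{qL}/k)\ge c\log(1+\sqrt{q_*L}/k)$. If $q\ge q_*/216$, this is a consequence of concavity. Otherwise (A7) and $k\le p^\nu$ give $\sqrt{qL}/k\ge p^\delta$, while the logarithm on the right is at most $L$.

The second choice therefore has $da\bar\lambda\ge ck^2\log(1+\sqrt{q_*L}/k)$. One of the two choices gives $da\bar\lambda\ge ck\tau(q_*)$, which proves the theorem. ∎

### A.6 | Proof of Proposition 1

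Take $A\subset m$ with $a=\min(s,k-1)$ elements and $B\subset o$ with $k-1$ elements. Put

$$t=\lambda/4,\qquad W=t(\mathbf 1_A\mathbf 1_B^\top+\mathbf 1_B\mathbf 1_A^\top),\qquad\Theta=I-W,\qquad\beta=\mathbf 1_A/\sqrt a .$$

The row sums of $W$ are at most $tk\le1/4$, so $\Theta\in\mathcal G(k,M)$. The off-diagonal entries of $\Sigma=\sum_jW^j$ lie in $[0,4t/3]$.

On the stated event, all off-diagonal entries of $S$ are therefore smaller than $\lambda$ in absolute value. Since $S$ is positive semidefinite, zero is the unique minimizer of (4) for every $j$. The estimated precision matrix is diagonal, and $\hat\gamma=0$. On the other hand, $\gamma=t\sqrt a\,\mathbf 1_B$, so that $\|\gamma\|_2^2=a(k-1)\lambda^2/16$. ∎
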